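# Two Continuous Constraints Can Destroy Input Redundancy of Any Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear system is input redundant if two distinct piecewise continuous inputs give the same output from the same initial state. Let $q\geq1$ be the rank of its transfer matrix, and let $r$ be the number of inputs minus $q$. When the state is free, redundancy is known to survive any input constraint set with nonempty interior, and any family of fewer than $r$ linear equations. We ask how many nonlinear equations are needed to destroy it, each equation prescribing one input coordinate as a function of those left free. The answer is $r$ for $C^\infty$ equations and at least $r/q$ for $C^1$ equations. In contrast, two continuous equations suffice, whatever $r$ is, provided that $q\geq2$ and that the transfer matrix annihilates no nonzero constant vector. They can be taken Hölder of every exponent below one, and arbitrarily close to linear equations. If, in addition, the numbers of inputs, states and outputs satisfy $2m\geq n+3p+2$, one continuous equation never suffices.

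## 1. Introduction

This paper starts from the work of Trégouët and Kreiss [1] on input redundancy (IR) under constraints. It examines how far their results extend to constraint sets without interior.

Spare actuators allow the control effort to be redistributed without changing the output [3]. This freedom is formalized in [2] for the system $\Sigma$ given by
$$\dot x=Ax+Bu,\qquad y=Cx+Du,\tag{1}$$
where $u(t)\in\mathbb R^m$, $x(t)\in\mathbb R^n$ and $y(t)\in\mathbb R^p$. The system is IR if some initial state and some output are compatible with two distinct inputs. The amount of redundancy is measured by $r=m-q$, where $q$ is the rank of the transfer matrix.

Now impose $u(t)\in\mathcal U$ and leave the state free. The available results fall into three groups.

(i) *Sets with interior.* If $\Sigma$ is IR and $\mathcal U$ has an interior point, then IR is preserved [1, Th. 4.1]. No regularity of $\mathcal U$ is required.

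(ii) *Linear sets.* If $\mathcal U$ is a subspace, IR is decided by a rank test [1, Th. 5.3]. In particular, fewer than $r$ linear equations never destroy it. For sparse inputs in discrete time, where $\mathcal U$ is a union of subspaces, see [4].

(iii) *Smooth sets.* Parametrizing a smooth manifold $\mathcal U$ turns (1) into a smooth nonlinear system. The inversion algorithms of Hirschorn and Singh [5, 6] recover at most one input per output.

These results suggest a counting rule: $c$ scalar equations should remove at most $c$ degrees of redundancy. Since (i) is the case $c=0$ and holds for arbitrary sets, one may hope that the rule needs no smoothness. The following example shows that it fails by an unbounded amount.

**Example 1.1.** Consider $m\geq8$ first-order actuators and two outputs:
$$\dot x_i=-i\,x_i+u_i\quad(1\leq i\leq m),\qquad y_1=\sum_i x_i,\qquad y_2=\sum_i(-1)^ix_i .$$
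This system is stable and minimal, and $r=m-2$. After a linear change of input coordinates, prescribe some of them as functions of the others. The results below give the following.

(i) With linear or $C^\infty$ functions, $m-2$ coordinates must be prescribed to destroy IR.

(ii) With $C^1$ functions, at least $(m-2)/2$ must be prescribed.

(iii) With continuous functions, the minimal number is exactly $2$.

In case (iii), the other $m-2$ coordinates are arbitrary piecewise continuous, exponentially bounded signals. The initial state and the two outputs nevertheless determine all of them.

Our contributions are as follows.

1) If $q\geq2$ and no nonzero constant input is invisible at the output, two continuous equations destroy IR (Th. 4.1). Any modulus of continuity weaker than Lipschitz can be achieved. This is the main result.

2) For such systems, the number two is optimal when $2m\geq n+3p+2$ (Th. 4.3).

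3) With $C^1$ equations, at least $r/q$ are needed (Th. 5.1). For completeness we also prove the $C^\infty$ counting rule, whose local part is the classical argument of [5, 6].

Two ideas come from topology. The first is the folding behind Bing's hereditarily indecomposable separators [7]. Krasinkiewicz [8] and Levin [9] showed that the fibres of a generic real function on a compact metric space have hereditarily indecomposable components, so that they contain no arc. Such a function distinguishes a moving point from a resting one. We need a map that distinguishes any two moving points, even after an error of bounded variation is added (Prop. 4.2). The second idea is the mountain climbing theorem of Homma [10], see also Keleti [11]. We extend it to mountains that depend on a parameter (Lem. C.1).

Section 2 recalls the setting, and Section 3 defines the numbers to be computed. Section 4 treats continuous constraints and Section 5 differentiable ones. The longer proofs are in the appendices.

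*Notations.* A *path* is a continuous map on a compact interval, and $\operatorname{Var}$ denotes its total variation. A set is *path-free* if every path in it is constant. A function of one variable is *nowhere constant* if it is constant on no nondegenerate interval. A set is *residual* if it contains a countable intersection of dense open sets.

A *modulus weaker than Lipschitz* is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ such that $\omega(t)\to0$ and $\omega(t)/t\to\infty$ as $t\to0$. For a bounded map $g$ on $\mathbb R^d$, put
$$\mu_g(t)=\sup_{|\xi-\xi'|\leq t}|g(\xi)-g(\xi')|,\qquad \|g\|_\omega=\|g\|_\infty+\sup_{t>0}\frac{\mu_g(t)}{\omega(t)} .$$

## 2. Context of the study

### 2.1. Inputs and constraints

As in [1], inputs are piecewise continuous and exponentially bounded on $[0,\infty)$. They have finitely many jumps on each bounded interval. Inputs that agree almost everywhere are identified.

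Let $G(s)=C(sI-A)^{-1}B+D$, and define
$$q=\operatorname{rank}_{\mathbb R(s)}G,\qquad r=m-q,\qquad \rho=\dim(\ker B\cap\ker D).$$
We assume $q\geq1$. Also define
$$\mathcal K=\{u\in\mathbb R^m:G(s)u\equiv0\},\qquad \kappa=\dim\mathcal K .$$
Signals with values in $\mathcal K$ have no effect on the output. One has $\rho\leq\kappa$, with equality if $(C,A)$ is observable. In particular, $\kappa=0$ for every observable system that is IR of the second kind in the sense of [1, 2].

### 2.2. Output-nulling inputs

Two inputs give the same output from the same initial state iff their difference $\tilde u$ gives zero output from the zero state. Let $\tilde x$ be the state produced by $\tilde u$ from zero.

Let $\mathcal V$ be the weakly unobservable subspace of $\Sigma$, and put $\mathcal N=B^{-1}\mathcal V\cap\ker D$. By [12, Th. 7.11], there is a matrix $F$ such that $\tilde u$ gives zero output iff
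$$\tilde u(t)-F\tilde x(t)\in\mathcal N\quad\text{for almost all }t.\tag{2}$$
The transfer matrix from $\tilde u-F\tilde x$ to $\tilde u$ is $I+F(sI-A-BF)^{-1}B$, which is biproper. Hence $\dim\mathcal N=\dim_{\mathbb R(s)}\ker G=r$. Thus $r$ is the sum of the two components of the degree of redundancy of [1, 2], and we simply call it the *degree*.

Applying (2) to a constant input and letting $t\to0$ shows that $\mathcal K\subseteq\mathcal N$.

## 3. Counting the constraints that destroy IR

**Definition.** A set $\mathcal U\subseteq\mathbb R^m$ *destroys IR* if no two distinct inputs with values in $\mathcal U$ give the same output from the same initial state.

Such a set leaves no IR pair in the sense of [1], whatever state constraint is added.

A set may destroy IR simply because it admits few signals. A path-free set, for instance, admits only piecewise constant ones. The next definition excludes this effect.

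**Definition.** A *$C^k$ graph of codimension $c$* is a set which, in some linear coordinates $u=(v,a)\in\mathbb R^c\times\mathbb R^{m-c}$, reads $\{v=f(a)\}$ with $f:\mathbb R^{m-c}\to\mathbb R^c$ of class $C^k$. For $k\in\{0,1,\infty\}$, let $c_k(\Sigma)$ be the least codimension of a $C^k$ graph that destroys IR.

The subspace $\mathcal K$ imposes a cost that no choice of regularity avoids.

**Lemma 3.1.** If $r>\kappa$, then $c_0(\Sigma)\geq\kappa+1$.

*Proof.* Suppose that a continuous graph $\mathcal U$ of codimension $c\leq\kappa$ destroys IR. Let $\pi$ be the projection along $\mathcal K$ onto a complement $\mathcal K'$. Comparing constant inputs shows that $\pi$ is injective on $\mathcal U$. By invariance of domain, $c=\kappa$ and $\pi$ maps $\mathcal U$ homeomorphically onto an open subset of $\mathcal K'$.

The restriction of $\Sigma$ to inputs in $\mathcal K'$ has degree $r-\kappa>0$. By [1, Th. 4.1], two distinct inputs with values in a closed ball of $\pi(\mathcal U)$ give the same output. Their lifts to $\mathcal U$ also give the same output, a contradiction. ∎

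## 4. General results

### 4.1. Sufficient number of constraints for IR to be destroyed

Once $\mathcal K$ is removed, two further equations destroy all the remaining redundancy.

**Theorem 4.1.** Assume $q\geq2$, and put $d=m-\kappa-2$. Let $\omega$ be a modulus weaker than Lipschitz, and let $\varepsilon>0$. There exist linear coordinates $u=(k,v,a)\in\mathbb R^\kappa\times\mathbb R^2\times\mathbb R^d$ and a map $f:\mathbb R^d\to\mathbb R^2$ with $\|f\|_\omega\leq\varepsilon$ such that
$$\mathcal U=\{k=0,\ v=f(a)\}\tag{3}$$
destroys IR. In particular, $c_0(\Sigma)\leq\kappa+2$.

Taking $\omega(t)=t\log(e/t)$ for $t\leq1$ makes $f$ Hölder of every exponent below one. If $r>\kappa+2$ and $f$ is replaced by $0$, the constrained system is uniformly IR by [1, Th. 5.1]. An arbitrarily small deformation of that linear constraint therefore takes the system from one in which every admissible pair is IR to one in which none is.

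The theorem rests on the following statement, which involves no dynamics. It is proved in Appendix A.

**Proposition 4.2.** Let $d\geq1$, let $\omega$ be a modulus weaker than Lipschitz, and let $\varepsilon>0$. There is a map $f:\mathbb R^d\to\mathbb R^2$ with $\|f\|_\omega\leq\varepsilon$ such that, for any two paths $a,b$ in $\mathbb R^d$ defined on the same interval,
$$\operatorname{Var}(f\circ b-f\circ a)<\infty\quad\Longrightarrow\quad a=b,\ \text{ or both $a$ and $b$ are constant.}\tag{4}$$

*Proof of Th. 4.1.* The subspace $\mathcal N$ has codimension $q\geq2$. Let $v$ consist of two independent linear forms vanishing on $\mathcal N$, and hence on $\mathcal K$. Choose $a$ so that $(v,a)$ has kernel $\mathcal K$, and complete the coordinates by $k$. If $d=0$, the set (3) is a point and there is nothing to prove. Otherwise take $f$ from Prop. 4.2.

Suppose that the inputs $(0,f\circ a,a)$ and $(0,f\circ b,b)$ give the same output, and let $\tilde u$ be their difference. Consider a compact interval on which both are continuous. By (2), $f\circ b-f\circ a$ equals the $v$-component of $F\tilde x$ there, so it is $C^1$. By (4), $\tilde u$ is constant on that interval. Thus $\tilde u$ is piecewise constant.

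Suppose that $\tilde u\neq0$, and consider the first interval on which it takes a value $u_*\neq0$. The state $\tilde x$ vanishes at the start of this interval. The step response to $u_*$ therefore vanishes on an interval, and hence everywhere by analyticity. This means that $u_*\in\mathcal K$. The $k$-component of $u_*$ is zero, so $u_*=0$, a contradiction. ∎

**Remark 1.** The map $f$ depends only on $d$, $\omega$ and $\varepsilon$. The system enters only through the choice of coordinates. If the bound on $\|f\|_\omega$ is dropped, $f$ can instead be taken continuous and uniformly close to any prescribed continuous map $\mathbb R^d\to\mathbb R^2$; see the end of Appendix A.

### 4.2. Is one constraint enough?

The answer is negative when the number of inputs is large enough compared with the numbers of states and outputs. The proof is in Appendix C.

**Theorem 4.3.** If $\rho=0$ and $2m\geq n+3p+2$, then no continuous graph of codimension at most one destroys IR.

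**Corollary 4.4.** If $\kappa=0$, $q\geq2$ and $2m\geq n+3p+2$, then $c_0(\Sigma)=2$.

**Example 1.1 (continued).** Here $n=m$ and $p=2$. Since $D=0$ and $CB$ has rank two, $q=2$. The first entry of $G(s)u$ is $\sum_i u_i/(s+i)$, so $\kappa=0$. The inequality $2m\geq n+3p+2$ reads $m\geq8$. Hence $c_0(\Sigma)=2$.

## 5. Differentiable constraints

For differentiable constraints and fixed $q$, the number of equations needed grows linearly with the degree. The following theorem is proved in Appendix B.

**Theorem 5.1.** A set $\mathcal U$ does not destroy IR if it contains either

(i) a nonempty $C^\infty$ submanifold of codimension $c<r$, or

(ii) a nonempty $C^1$ submanifold of codimension $c<r/q$.

Moreover, some subspace of codimension $r$ destroys IR. Consequently,
$$r/q\leq c_1(\Sigma)\leq c_\infty(\Sigma)=r .$$

By (ii), the map $f$ of Th. 4.1 cannot be $C^1$, even on a small ball, when $r>(\kappa+2)q$.

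## 6. Conclusions

To preserve IR of a system with free state, the interior condition of [1] can be relaxed to the presence of a smooth piece of codimension less than $r$, or of a $C^1$ piece of codimension less than $r/q$. Without differentiability, it cannot be relaxed even to codimension two, for any system with $q\geq2$ and $\kappa=0$.

Several cases are not settled here. They include Lipschitz graphs, the value of $c_0$ when $q=1$, and the choice between $\kappa+1$ and $\kappa+2$ outside the range of Cor. 4.4. Th. 4.3 concerns graphs and does not cover all topological hypersurfaces. Finally, Th. 4.1 uses the piecewise continuity of inputs assumed in [1]. It makes no claim about merely measurable inputs, or about the sensitivity of the recovered input to noise.

## Appendix A. Proof of Prop. 4.2

We first build a tree of small open sets such that every nonconstant path enters a set of each generation. We then attach an oscillating plane curve to each set. A path entering that set creates a variation which no path staying outside can cancel.

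Let $\mathbf B$ be the Banach space of bounded functions on $\mathbb R^d$ with $\mu_g(t)/\omega(t)\to0$ as $t\to0$, equipped with $\|\cdot\|_\omega$. We use the same norm on $\mathbf B^2$. The space $\mathbf B$ contains the bounded Lipschitz functions. It is stable under translation and dilation of the argument, and under composition on the left with Lipschitz maps. Treating small and large $t$ separately gives
$$\|g_j\|_\infty\to0\ \text{ and }\ \sup_j\mu_{g_j}(t)=o(\omega(t))\quad\Longrightarrow\quad\|g_j\|_\omega\to0.\tag{5}$$

A nonconstant path that meets an open set has a nonconstant subpath inside that set. It follows that the union of two closed path-free sets is path-free. So is a locally finite union, since a path in it is locally constant.

### A.1. A bump function which varies only on a path-free set

The next lemma is a version of the folding in [7–9], with control of the modulus.

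**Lemma A.1.** There is $\lambda\in\mathbf B$ with values in $[0,1]$, equal to $1$ for $|\xi|\leq1$ and to $0$ for $|\xi|\geq2$, which is locally constant outside a closed path-free set $Z\subseteq\{|\xi|\leq2\}$.

*Proof.* Write $[t]=\min(1,\max(0,t))$. Enumerate all tuples $(i;\ell_0<\ell_1<\ell_2<\ell_3)$ with $1\leq i\leq d$ and rational $\ell_0,\dots,\ell_3$. We construct Lipschitz functions $\lambda_j$ with values in $[0,1]$ and integers $N_j$, starting from $\lambda_0(\xi)=[2-|\xi|]$ and $N_0=1$. Let $Z_j$ be the closure of $\{\xi:N_j\lambda_j(\xi)\notin\mathbb Z\}$.

For the $j$-th tuple, choose
$$0<\eta<\min(\ell_1-\ell_0,\ \ell_3-\ell_2),\qquad S>2+\eta+|\ell_0|+|\ell_3| .$$
Let $\sigma:[0,1]\to\mathbb R$ interpolate linearly the values $-S,\ \ell_2+\eta,\ \ell_1,\ S$ at $0,\frac13,\frac23,1$. Let $N_j$ be a multiple of $N_{j-1}$. For $|\xi|\leq2$, write $N_j\lambda_{j-1}(\xi)=k+s$ with $k\in\mathbb Z$ and $0\leq s<1$, and set
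$$\lambda_j(\xi)=\frac1{N_j}\left(k+\left[\frac{\sigma(s)-\xi_i}{\eta}\right]\right).$$
Set $\lambda_j=0$ elsewhere.

The bracket equals $0$ for $s$ near $0$ and equals $1$ for $s$ near $1$, uniformly in $|\xi|\leq2$. Hence $\lambda_j$ is continuous, and it agrees with $\lambda_{j-1}$ wherever $N_{j-1}\lambda_{j-1}$ is an integer. Moreover,
$$\|\lambda_j-\lambda_{j-1}\|_\infty\leq\frac1{N_j},\qquad \operatorname{Lip}\lambda_j\leq\frac{\operatorname{Lip}\sigma\cdot\operatorname{Lip}\lambda_{j-1}+1}{\eta}.$$
By (5), we can choose $N_j$ so that $\|\lambda_j-\lambda_{j-1}\|_\omega\leq2^{-j}$.

Let $\lambda$ be the limit. It agrees with $\lambda_j$ wherever $N_j\lambda_j$ is an integer. It therefore has the stated values, and it is locally constant outside $Z=\bigcap_jZ_j$.

On $Z_j$, the number $s$ stays away from $0$ and $1$, and $\sigma(s)-\eta\leq\xi_i\leq\sigma(s)$. Thus $s$ is continuous along a path in $Z_j$. Also, $\xi_i\leq\ell_0$ forces $s<\frac13$, and $\xi_i\geq\ell_3$ forces $s>\frac23$. A path in $Z_j$ going from $\xi_i=\ell_0$ to $\xi_i=\ell_3$ must pass through $s=\frac13$ and later through $s=\frac23$. So it visits $\{\xi_i\geq\ell_2\}$ and later visits $\{\xi_i\leq\ell_1\}$.

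Suppose that $Z$ contains a nonconstant path $a$. After restricting and reparametrizing it, some coordinate $a_i$ goes from a rational $\ell_0$ at time $0$ to a rational $\ell_3>\ell_0$ at time $1$, and lies strictly between them on $(0,1)$. Choose rationals $\ell_1<\ell_2$ in $(\ell_0,\ell_3)$ with
$$\ell_1<\min_{[1/2,1]}a_i,\qquad \ell_2>\max_{[0,1/2]}a_i .$$
The two visits required for this tuple cannot occur in the required order. Hence $Z$ is path-free. ∎

### A.2. A tree of open sets

**Lemma A.2.** There are countable families $\mathscr V_0=\{\mathbb R^d\},\mathscr V_1,\mathscr V_2,\dots$ of open sets, and a function $g_V\in\mathbf B$ for each of their members $V$, with the following properties.

(a) For $k\geq1$, the members of $\mathscr V_k$ are pairwise disjoint and have diameter at most $2^{-k}$. Each lies in a member of $\mathscr V_{k-1}$, called its parent.

(b) The function $g_V$ is positive on $V$, zero elsewhere, and constant on each child of $V$.

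(c) Every nonconstant path meets a member of each $\mathscr V_k$.

*Proof.* Let $V\in\mathscr V_k$. Cover $V$ by countably many balls with centres $\xi^l$ and radii $\delta_l$, such that the closed doubled balls lie in $V$, are locally finite in $V$, and have diameter at most $2^{-k-1}$. Put
$$\chi_l(\xi)=\lambda\Big(\frac{\xi-\xi^l}{\delta_l}\Big),\qquad g_V=\sum_l2^{-l}\frac{\chi_l}{\|\chi_l\|_\omega},\qquad Z_V=\bigcup_l(\xi^l+\delta_lZ).$$
The set $Z_V$ is closed in $V$ and path-free. Let the children of $V$ be the connected components of $V\setminus Z_V$.

Every $\chi_l$ is constant on each child, which gives (b). On a given child, some $\chi_l$ equals $1$, so the child lies in a doubled ball. This gives (a).

A nonconstant path meeting $V$ has a nonconstant subpath in $V$. This subpath cannot lie in $Z_V$, so it meets a child. Property (c) follows by induction. ∎

### A.3. Construction of the map

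Let $\mathbf F_0$ be the space of finite sums $\sum_V\gamma_V\circ g_V$, where each $\gamma_V:[0,\infty)\to\mathbb R^2$ is continuous and piecewise affine with finitely many pieces. Let $\mathbf F$ be its closure in $\mathbf B^2$.

For a member $V$ of the tree and an integer $L\geq1$, let $\mathbf F(V,L)$ be the set of $f\in\mathbf F$ such that
$$\operatorname{Var}(f\circ b-f\circ a)>L$$
for all pairs of paths such that $a$ avoids $V$ and $g_V\circ b$ takes both values $0$ and $1/L$.

**Lemma A.3.** The interior of $\mathbf F(V,L)$ is dense in $\mathbf F$.

*Proof.* Let $f_0=\sum_{W\in\mathscr S}\gamma_W\circ g_W$ belong to $\mathbf F_0$. Adding zero terms, we may assume that the finite family $\mathscr S$ contains $V$ and is closed under taking parents.

The members of $\mathscr S$ containing a point $\xi$ form a chain. Let $W(\xi)$ be the last one. By (b), the map $f_0-\gamma_W\circ g_W$ is constant on $\{\xi:W(\xi)=W\}$. Hence $f_0(\mathbb R^d)$ lies in a union $\Gamma$ of finitely many lines, say $K\geq1$ of them.

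Choose an interval $J=[s_0,s_0+\delta]\subset(0,1/L)$, with $\delta>0$, avoiding the finitely many values of $g_V$ on the children of $V$ that belong to $\mathscr S$. If $g_V(\xi)\in J$, then $W(\xi)=V$. With $\Lambda=\operatorname{Lip}\gamma_V$, this gives
$$|f_0(\xi)-f_0(\xi')|\leq\Lambda\,|g_V(\xi)-g_V(\xi')|\quad\text{whenever } g_V(\xi),g_V(\xi')\in J.\tag{6}$$

Take $2K+1$ points of the plane, one of them the origin, no three of them collinear. There is $\theta>0$ such that no line passes within distance $\theta$ of three of them. Hence, given any $K$ lines, one of the points is at distance more than $\theta$ from all those lines.

Let $z:\mathbb R\to\mathbb R^2$ be a $1$-periodic piecewise affine loop through these points, with $z(0)=0$. Fix $M$ with $\theta M>L+\Lambda\delta+2$. For integers $j\geq1$, define
$$\zeta_j(s)=\frac Mj\,z\Big(\frac{j(s-s_0)}{\delta}\Big)\ \text{ on }J,\qquad \zeta_j=0\ \text{ elsewhere},\qquad f_j=f_0+\zeta_j\circ g_V .$$
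The maps $\zeta_j$ have a common Lipschitz constant and tend to zero uniformly. By (5), $f_j\to f_0$ in $\mathbf F$. It remains to show that every $f\in\mathbf F$ with $\|f-f_j\|_\infty<1/j$ belongs to $\mathbf F(V,L)$.

Let $a,b$ be as in the definition of $\mathbf F(V,L)$, and put $w=f\circ b-f\circ a$. The interval $J$ consists of $j$ periods of $\zeta_j$. For each period, choose a minimal time interval $T$ during which $g_V\circ b$ passes from one endpoint of the period to the other. These $j$ time intervals have disjoint interiors. Since $a$ avoids $V$, we have $f_j\circ a=f_0\circ a$, and so
$$\big|\zeta_j(g_V(b(t)))-\big(f_0(a(t))+w(t)-f_0(b(t))\big)\big|\leq 2/j .$$

Fix $t_0\in T$. By (6), for every $t\in T$ the point $\zeta_j(g_V(b(t)))$ lies within
$$\operatorname{Var}(w|_T)+(\Lambda\delta+2)/j$$
of the set $\Gamma+w(t_0)-f_0(b(t_0))$, which is a union of $K$ lines. As $t$ runs through $T$, this point visits all the $2K+1$ chosen points, scaled by $M/j$. Therefore
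$$\operatorname{Var}(w|_T)\geq(\theta M-\Lambda\delta-2)/j>L/j .$$
Summing over the $j$ intervals gives $\operatorname{Var}w>L$. ∎

By Baire's theorem, there is $f\in\mathbf F$ with $\|f\|_\omega\leq\varepsilon$ that belongs to every $\mathbf F(V,L)$. We verify (4).

Assume that $f\circ b-f\circ a$ has bounded variation, and let $O=\{t:a(t)\neq b(t)\}$. We claim that $a$ and $b$ are locally constant on $O$. Otherwise, after exchanging them if necessary, there is a compact interval $T$ on which $b$ is nonconstant and $a(T)\cap b(T)=\varnothing$.

Choose $k\geq1$ with $2^{-k}$ smaller than both $\operatorname{diam}b(T)$ and $\operatorname{dist}(a(T),b(T))$. By (c), some $V\in\mathscr V_k$ meets $b(T)$. By (a), $V$ does not contain $b(T)$ and does not meet $a(T)$. So on $T$, the path $a$ avoids $V$, while $g_V\circ b$ takes the values $0$ and $1/L$ for all large $L$. The variation is then infinite, which proves the claim.

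Both paths are therefore constant on each component of $O$. By continuity, such a component is also closed. Hence $O$ is empty or is the whole interval, and (4) follows. ∎

*Proof of the approximation statement in Remark 1.* Let $f_*:\mathbb R^d\to\mathbb R^2$ be continuous. Take bumps $\chi_l$ as in Lem. A.2 for $V=\mathbb R^d$, with $f_*$ oscillating by at most $\varepsilon$ on each doubled ball. The map
$$h=\frac{\sum_lf_*(\xi^l)\chi_l}{\sum_l\chi_l}$$
is within $\varepsilon$ of $f_*$, and it is locally constant outside a closed path-free set.

In the argument above, shrink $T$ so that $b$ is nonconstant and avoids this set. If $a$ is nonconstant on the new interval, shrink it again in the same way for $a$. Then $h\circ a$ and $h\circ b$ are constant on $T$, while one of $a,b$ is not. The argument therefore shows that $h+f$ also satisfies (4). ∎

## Appendix B. Proof of Th. 5.1

Both parts use the following way of bringing two trajectories back to the same state.

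**Lemma B.1.** Let $\Phi$ be $C^1$ on a neighbourhood of $(x_0,z_0)\in\mathbb R^n\times\mathbb R^k$, with $k\geq1$. For some $T>0$, two distinct continuous inputs steer $\dot x=\Phi(x,z)$ from $x_0$ to the same state at time $T$, with $(x,z)$ remaining in that neighbourhood.

*Proof.* For $\xi$ in the unit sphere of $\mathbb R^{n+1}$, add $\epsilon\sum_{j=0}^n\xi_jt^j$ to the first component of $z_0$. For small $\epsilon$ and $T$, all these trajectories stay in the neighbourhood, and $x(T)$ depends continuously on $\xi$. By the Borsuk–Ulam theorem, it takes the same value at two antipodal points. ∎

### B.1. Smooth submanifolds

Consider a smooth system $\dot x=\Phi(x,a)$ with $k$ outputs $h_1(x,a),\dots,h_k(x,a)$, defined on a nonempty open subset of $\mathbb R^n\times\mathbb R^d$, with $d>k$. We claim that, on some interval, two distinct continuous inputs give the same initial state, the same outputs and the same final state.

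We use induction on $k$. The case $k=0$ is Lem. B.1. For $k\geq1$, shrink the domain to a product of balls and put $\eta_0=h_k$. As long as $\eta_j$ is independent of $a$, put $\eta_{j+1}=\partial_x\eta_j\cdot\Phi$. Along trajectories, $\eta_j$ is the $j$-th derivative of the last output.

Suppose first that some $\eta_j$ depends on $a$. Near a point where one of its partial derivatives in $a$ is nonzero, solve $\eta_j=\text{const}$ for that component of $a$. Under this feedback, the last output is a polynomial in $t$ determined by the initial state. Apply the induction hypothesis to the remaining $d-1$ inputs and $k-1$ outputs.

Suppose next that no $\eta_j$ depends on $a$. The maximal rank of the map $(\eta_0,\dots,\eta_j)$ is nondecreasing in $j$ and at most $n$. It is therefore the same for some $j$ and for $j+1$. Near a point where it is attained for $j$, the constant rank theorem gives $\eta_{j+1}=\vartheta(\eta_0,\dots,\eta_j)$ with $\vartheta$ smooth. There, the last output solves a fixed differential equation and is determined by the initial state. Apply the induction hypothesis to the other outputs. This proves the claim.

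In case (i), apply the claim to (1), using a local parametrization of the submanifold and $q$ outputs whose rows span the row space of $G$. This is allowed because $m-c>q$. Continue both inputs by the same constant in $\mathcal U$. The selected outputs then agree for all time. Taking Laplace transforms shows that all outputs agree.

### B.2. Submanifolds of class $C^1$

Fix $\bar q\geq1$. We prove by induction on $c$ that a nonempty $C^1$ submanifold $\mathcal M$ of codimension $c$ does not destroy IR for any system with rank $0\leq q\leq\bar q$ and degree $r>c\bar q$. Let $\Pi:\mathbb R^m\to\mathbb R^q$ be linear with kernel $\mathcal N$.

Suppose that $\Pi|_{\mathcal M}$ is a submersion at some point $u_0$. This always happens when $c=0$. There is then a $C^1$ local parametrization $\psi(\eta,z)$ of $\mathcal M$ with
$$\psi(0,0)=u_0,\qquad \Pi(\psi(\eta,z)-u_0)=\eta,\qquad z\in\mathbb R^{r-c}.$$
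Since $r-c\geq1$, Lem. B.1 applies to
$$\dot{\tilde x}=A\tilde x+B\tilde u,\qquad \tilde u=\psi(\Pi F\tilde x,z)-u_0,\qquad \tilde x(0)=0 .$$
It gives two distinct inputs $u_0+\tilde u$ on $[0,T]$ with values in $\mathcal M$ and the same final state. Both increments $\tilde u$ satisfy (2), so the outputs agree on $[0,T]$. Continue both inputs by $u_0$.

Otherwise, the maximal rank $j$ of $\Pi|_{\mathcal M}$ is less than $q$. Near a point $u_0$ where it is attained, $(\mathcal M-u_0)\cap\mathcal N$ is a $C^1$ submanifold of $\mathcal N$. Its codimension in $\mathcal N$ is
$$r-(m-c-j)=c+j-q\leq c-1 .$$
The restriction of $\Sigma$ to inputs in $\mathcal N$ has rank at most $\bar q$ and degree at least $r-\bar q>(c-1)\bar q$. The induction hypothesis gives two distinct inputs with the same output. Adding $u_0$ to both proves (ii).

### B.3. A subspace that destroys IR

Let $\mathcal U$ be a complement of $\mathcal N$, and let $\pi$ be the projection onto $\mathcal U$ along $\mathcal N$. If $\tilde u$ has values in $\mathcal U$ and satisfies (2), then $\tilde u=\pi F\tilde x$. Since $\tilde x(0)=0$, both $\tilde x$ and $\tilde u$ vanish. ∎

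## Appendix C. Proof of Th. 4.3

### C.1. Climbing mountains that depend on a parameter

We use the mountain climbing theorem in the following form [10, 11]. *If $E_1,E_2:[0,1]\to[0,1]$ are continuous, nowhere constant, and fix $0$ and $1$, then there are continuous $\alpha_1,\alpha_2:[0,1]\to[0,1]$ fixing $0$ and $1$ such that $E_1\circ\alpha_1=E_2\circ\alpha_2$.*

**Lemma C.1.** Let $E_1,E_2:\mathbb R\times[0,1]\to\mathbb R$ be continuous. Assume that $E_j(0,0)<h_*<E_j(0,1)$ for $j=1,2$ and some $h_*$. Assume also that both functions $E_j(w,\cdot)$ are nowhere constant for all $w$ in a residual set $R_0$. Then there are $\delta>0$ and continuous $\alpha_1,\alpha_2:[0,\delta]\to[0,1]$ such that
$$E_1(w,\alpha_1(w))=E_2(w,\alpha_2(w))\qquad(0\leq w\leq\delta).$$

*Proof.* Let $M(w)=\{\alpha\in[0,1]^2:E_1(w,\alpha_1)=E_2(w,\alpha_2)\}$, and call the common value the *height* of $\alpha$. Two points $\alpha,\alpha'\in M(w)$ of heights $h<h'$ are *aligned* if each $E_j(w,\cdot)$ takes values in $[h,h']$ between $\alpha_j$ and $\alpha'_j$. For $w\in R_0$, the mountain climbing theorem joins aligned points by a path in $M(w)$, inside the rectangle that they span.

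*Step 1: cells.* A *cell* $P$ consists of an open rectangle $Q$ with sides parallel to the axes, two oriented compact intervals $I_1,I_2\subseteq[0,1]$ with $I_1\times I_2\subset Q$, and a nondegenerate compact interval $H$. All endpoints are rational, so there are countably many cells.

The cell is *valid* at $w$ if each $E_j(w,\cdot)$ is less than $\min H$ at the start of $I_j$ and greater than $\max H$ at its end. This is an open condition on $w$. In that case, for $h\in H$, let $\tau_P(w,h)\in M(w)$ consist of the first points of $I_1$ and $I_2$ at which the value $h$ is reached. The points with $h$ rational are the *marked points* of $P$. Their coordinates are semicontinuous, hence Borel, functions of $w$.

The cell is *alive* at $w$ if it is valid and its marked points lie in a single path component of $M(w)\cap Q$. We denote this component by $P(w)$. It has more than one point.

Given two cells $P,P'$, consider the set of $w$ at which
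$$\text{$P$ and $P'$ are alive and }P(w)\cap P'(w)\neq\varnothing .\tag{7}$$
Condition (7) says that both cells are valid and that there exist a point and countably many paths joining it to their marked points, in $M(w)\cap Q$ and $M(w)\cap Q'$ respectively. These requirements are Borel in $w$, the point and the paths. The set defined by (7) is therefore analytic, so it differs from an open set by a meagre set [13, Th. 21.6].

Removing countably many meagre sets gives a residual set $R\subseteq R_0$ with the following property. If (7) holds at a point of $R$, then it holds at all nearby points of $R$.

*Step 2: small cells at a point of $R$.* Let $P$ be alive at $w\in R$, let $\alpha\in P(w)$, and let $Q'\subseteq Q$ be a rational open rectangle containing $\alpha$. We show that the path component of $\alpha$ in $M(w)\cap Q'$ equals $P'(w)$ for some cell $P'$ with rectangle $Q'$.

This component contains a nonconstant path. The height along that path is nonconstant because $w\in R_0$. Let $\alpha^-$ and $\alpha^+$ be points of least and greatest height on it. They are aligned, since the $j$-th coordinate of the path covers the interval between $\alpha^-_j$ and $\alpha^+_j$.

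Take $H'$ strictly between their heights. Let $I'_j$ run from $\alpha_j^-$ to $\alpha_j^+$, shortened slightly so as to have rational endpoints. If the shortening is small enough, this cell is valid and all its marked points are aligned with $\alpha^-$. This proves the assertion.

*Step 3: small cells near an arbitrary parameter.* Let $P$ be valid at $w$, not necessarily in $R$, and let $\epsilon>0$. We construct a cell $P'$, with $Q'\subseteq Q$ and $\operatorname{diam}Q'<\epsilon$, and a neighbourhood of $w$ on which

- $P'$ is valid, and its marked points are marked points of $P$;
- $P'$ is alive at every point of $R$.

A real function on an interval has only countably many local maximum values. Choose $h$ in the interior of $H$ which is not such a value for either $E_j(w,\cdot)$. Put $\alpha=\tau_P(w,h)$, and choose $Q'$ containing $\alpha$. Order $I_j$ by its orientation and write $E_j$ for $E_j(w,\cdot)$. All the points below are chosen in $I_j$ and in the $j$-th side of $Q'$.

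Choose rational points $s_j<\alpha_j$. Choose a level $h_0<h$ such that, for both $j$, we have $E_j<h_0$ on $I_j$ up to $s_j$. Next choose $s_j<s'_j<\alpha_j<s''_j$, with $s''_j$ rational, such that
$$E_j>h_0\ \text{ on }[s'_j,s''_j],\qquad E_j(s''_j)>h .$$
This is possible because $E_j<h$ before $\alpha_j$, and $\alpha_j$ is not a local maximum. Finally choose $H'\subseteq H$ around $h$, so short that $E_j<\min H'$ on $I_j$ up to $s'_j$, and $E_j(s''_j)>\max H'$. Put $I'_j=[s_j,s''_j]$.

All these strict inequalities persist for nearby parameters. For those parameters, $P'$ is valid and $\tau_{P'}=\tau_P$ on $H'$. Moreover, the last points of $[s_1,s'_1]$ and $[s_2,s'_2]$ at level $h_0$ form a point aligned with every marked point of $P'$. Hence $P'$ is alive at the nearby points of $R$.

*Step 4: refinement.* A *leg* from $(w,\alpha)$ to $(w',\alpha')$, where $w<w'$ belong to $R$, is a cell $P$ that is valid on $[w,w']$, is alive on $[w,w']\cap R$, and satisfies $\alpha\in P(w)$ and $\alpha'\in P(w')$.

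Fix such a leg and $\epsilon>0$. Call a cell *small* if its rectangle lies in $Q$ and has diameter less than $\epsilon$. We show that the leg can be replaced by finitely many consecutive legs with small cells, with the same starting and ending points.

By Step 3 and compactness, there are points $w=w_0<\dots<w_N=w'$ of $R$ and small cells $P_1,\dots,P_N$ with the following property. The cell $P_k$ is valid on $[w_{k-1},w_k]$, and at each $s\in[w_{k-1},w_k]\cap R$ it is alive with $P_k(s)\subseteq P(s)$. By Step 2, there are also small cells $P_0$ and $P_{N+1}$ with $\alpha\in P_0(w_0)$ and $\alpha'\in P_{N+1}(w_N)$.

For $0\leq k\leq N$, the sets $P_k(w_k)$ and $P_{k+1}(w_k)$ both lie in $P(w_k)$. Join them by a path in $P(w_k)$, and cut this path into finitely many pieces, each lying in a small rational rectangle. Step 2 gives a finite chain of small cells from $P_k$ to $P_{k+1}$ in which consecutive cells satisfy (7) at $w_k$.

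All the cells of this chain are valid near $w_k$. By the choice of $R$, consecutive ones satisfy (7) at all points of $R$ near $w_k$. We may therefore pass from each cell of the chain to the next at successive distinct points of $R\cap(w,w')$ close to $w_k$. At each change, take a junction point in the intersection in (7). This produces the required legs. Cutting them further at points of $R$, we may also make their parameter intervals shorter than $\epsilon$.

*Step 5: the limit.* The cell with $I_1=I_2=[0,1]$, $Q=(-1,2)^2$ and a short interval $H$ around $h_*$ is valid at $0$. Step 3 then provides a leg whose parameter interval contains $0$ in its interior. Refine it repeatedly with $\epsilon=2^{-k}$.

Let $\alpha^{(k)}$ be the piecewise affine interpolation of the junction points of generation $k$. On each leg of generation $k$, this interpolation and all later ones stay in the rectangle of that leg. Hence $\alpha^{(k)}$ converges uniformly to a continuous map $\alpha$. The limit passes through all the junction points, whose parameters are dense. By continuity, $\alpha(w)\in M(w)$ throughout. ∎

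### C.2. Construction of two inputs

It suffices to treat codimension one. Write $\mathcal U=\{\phi=0\}$ with $\phi(v,a)=v-f(a)$. Let $e_0$ be the vector with coordinates $(1,0)$, so that $u-\phi(u)e_0\in\mathcal U$ for every $u$.

Suppose that $\mathcal U$ destroys IR. Every level set of $\phi$ is a translate of $\mathcal U$. Since $p\geq q$, Th. 5.1(i) gives:
$$\text{$\phi$ is constant on no nonempty open subset of an affine subspace of dimension greater than $p$.}\tag{8}$$

*Step 1: output-nulling directions.* Consider the $n+2p$ linear equations
$$De=0,\qquad ABe+Be'=0,\qquad CBe+De'=0\tag{9}$$
in the unknowns $(e,e')\in\mathbb R^{2m}$. Since $\rho=0$, a solution is determined by $e$, and $e'$ depends linearly on $e$. The vectors $e$ that occur form a subspace $\mathcal D$ with
$$\dim\mathcal D\geq2m-n-2p\geq p+2 .$$
Let $w$ be a continuous, piecewise $C^1$ scalar function with $w(0)=0$. By (9), the input
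$$\tilde u=w\,e'+\dot w\,e\tag{10}$$
produces the state $\tilde x=wBe$ and zero output.

*Step 2: a line on which $\phi$ is not monotone.* By (8), $\phi$ is not constant on $\mathcal D$. Take a level strictly between two of its values there. If the strict sublevel and superlevel sets in $\mathcal D$ were both convex, a hyperplane of $\mathcal D$ would separate them. Being open, neither set would meet this hyperplane. Then $\phi$ would be constant on it, contradicting (8).

Hence one of the two sets is not convex. This gives a sign $\varsigma\in\{\pm1\}$, a pair $(u,e)\in\mathbb R^m\times\mathcal D$, numbers $\theta_1<\theta_2<\theta_3$ and a level $h_*$ such that
$$\varsigma\phi(u+\theta_1e)<h_*,\qquad \varsigma\phi(u+\theta_2e)>h_*,\qquad \varsigma\phi(u+\theta_3e)<h_* .\tag{11}$$
These inequalities hold on an open set of pairs $(u,e)$, and they force $e\neq0$.

*Step 3: general position.* Call $(u,e)\in\mathbb R^m\times\mathcal D$ *good* if $\theta\mapsto\phi(u+\theta e)$ is nowhere constant. For rationals $\theta\neq\theta'$, the set of pairs satisfying $\phi(u+\theta e)=\phi(u+\theta'e)$ is closed. It has empty interior, since otherwise fixing $u+\theta e$ and varying $e$ would contradict (8). Hence the good pairs are residual.

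The map $(u,e,w)\mapsto(u+we',e)$ is continuous and open, so the preimage of the good pairs is residual. By the Kuratowski–Ulam theorem [13, Th. 8.41], a residual subset of a product of Euclidean spaces has residual sections over a residual set of points. We can therefore fix a good pair $(u,e)$ satisfying (11) such that $(u+we',e)$ is good for a residual set of $w$.

*Step 4: the inputs.* Let $I^-=[\theta_1,\theta_2-\epsilon]$ and $I^+=[\theta_2+\epsilon,\theta_3]$, both oriented towards $\theta_2$. For small $\epsilon>0$, the function $\varsigma\phi(u+\theta e)$ starts below $h_*$ and ends above $h_*$ on each of them.

After rescaling these intervals, apply Lem. C.1 to
$$E_1(w,\alpha)=\varsigma\phi(u+\alpha e),\qquad E_2(w,\beta)=\varsigma\phi(u+we'+\beta e).$$
Do so once with $(\alpha,\beta)\in I^-\times I^+$, and once with $(\alpha,\beta)\in I^+\times I^-$. On a common interval $[0,\delta]$, we obtain two continuous solutions $(\alpha(w),\beta(w))$ of
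$$\phi(u+\alpha(w)e)=\phi(u+we'+\beta(w)e).\tag{12}$$
The first satisfies $\beta-\alpha\geq2\epsilon$, and the second satisfies $\beta-\alpha\leq-2\epsilon$.

Solve the separable equation $\dot w=\beta(w)-\alpha(w)$ from $w(0)=0$. Use the first solution until $w=\delta$, and then the second until $w$ returns to $0$, at a finite time $T$. On $[0,T]$, set
$$u_1=u+\alpha(w)e,\qquad u_2=u+we'+\beta(w)e .$$
After time $T$, set $w=0$ and $u_1=u_2=u$.

The difference $u_2-u_1$ has the form (10), and it is nonzero near $t=0$. By (12), $\phi(u_1)=\phi(u_2)$ at all times. Hence
$$u_1-\phi(u_1)e_0\qquad\text{and}\qquad u_2-\phi(u_2)e_0$$
are distinct, bounded, piecewise continuous inputs with values in $\mathcal U$, and they give the same output. This contradicts the assumption that $\mathcal U$ destroys IR. ∎
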